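# The Limits of Dynamic Principal Component Analysis under Weak Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic principal component analysis estimates the leading eigenvectors of a time-varying covariance matrix from $n$ curves in $\mathbb R^p$, each measured at about $m$ times. For covariance entries with bounded second derivatives and eigenvectors in a bounded $l_q$ ball with $q\le1$, Hu and Yao (2024) gave rates that become parametric at $m\asymp(n/\log p)^{1/4}$ under both the common and the irregular design. We determine how far these conclusions extend. For sub-Gaussian data with $p\ge n$, a fixed eigengap and a fixed number of components, we find the pointwise minimax rate for every $0\le q<2$, at points away from the grid when the design is common. The rates of Hu and Yao are attainable exactly up to $q=1$ under the common design, and exactly up to $q=5/3$ under the irregular design. For every $q>1$ the two designs have different phase transitions. The optimal rate is attained by letting the bandwidth of each variable depend on its loading. An example shows that, for every $1<q<2$, penalized PCA of a local linear covariance estimate with one deterministic bandwidth can lose a power of the sample size.

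## 1 Introduction

Principal component analysis (PCA) remains useful in high dimensions when the leading eigenvectors are sparse. Sparsity is often measured by an $l_q$ norm with $0\le q<2$. The range $q>1$, which we call weak sparsity, is needed for loadings that decay like $j^{-a}$ with $1/2<a\le1$, such as the Fourier coefficients of a profile with a jump. In the static spiked Gaussian model, the squared minimax error has order $(\log p/n)^{1-q/2}$ on both sides of $q=1$ (Birnbaum et al., 2013; Cai, Ma and Wu, 2013). For general covariance matrices, Vu and Lei (2013) proved this lower bound for $q<2$ and matched it for $q\le1$.

With repeated measurements, the covariance matrix and its eigenvectors may change over time. Chen and Leng (2016) estimated sparse dynamic covariance matrices by smoothing and thresholding, and gave a lower bound in operator norm. The closest work to ours is Hu and Yao (2024), who introduced the model studied here. They assumed smooth covariance entries and eigenvectors in an $l_q$ ball with $q\le1$, and applied penalized PCA to a local linear covariance estimate. Their upper bounds on the squared error are

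$$
\Big\{\frac{\log p}{n}+\Big(\frac{\log p}{nm}\Big)^{4/5}\Big\}^{1-q/2}
\qquad\text{and}\qquad
\Big\{\frac{\log p}{n}+\frac1{m^4}\Big\}^{1-q/2} \tag{1}
$$

under the irregular and the common design, respectively. Both become parametric at the same sampling frequency. This agrees with the finding of Cai and Yuan (2011) for mean functions; see Guo et al. (2023) for related transitions in high dimensions. The static theory suggests that (1) should hold for all $q<2$.

In this work we show that it does not, and we find the correct rate for sub-Gaussian data under the assumptions of Section 3. First, we obtain matching lower and upper bounds for all $q<2$, all orders of smoothness and growing sparsity. With two derivatives, the exponent $4/5$ in (1) becomes $4/\max(5,3q)$, and the exponent $4$ becomes $4/\max(1,q)$. Second, we show that the local difficulty of a sparse eigenvector is measured by its $l_{5/3}$ norm under the irregular design and by its $l_1$ norm under the common design. This holds even for exact sparsity, and it explains the two critical indices. Third, we construct an example with $q>1$ in which the estimator of Hu and Yao is polynomially suboptimal, even when its penalty and retained variables are chosen with knowledge of the truth.

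Several of our tools are borrowed. Truncated power iterations are due to Yuan and Zhang (2013), with subspace versions in Ma (2013) and Wang, Lu and Liu (2014). The semidefinite start follows Vu et al. (2013). Removing a smooth mean by differencing goes back at least to Gasser, Sroka and Jennen-Steinmetz (1986), and Fano's method over sparse supports is used as in Vu and Lei (2013). The new ingredients are the loading-dependent bandwidths and the matching perturbations, which act through the small loadings of the eigenvector.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Dynamic principal component analysis with weak sparsity

### 2.1 The model

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|A\|_\infty$ for the largest absolute entry. For a matrix $V$ with rows $V_j$, let $\|V\|_r$ be the $l_r$ norm of $(\|V_j\|)_j$, and let $V_F$ be $V$ with the rows outside $F$ set to zero. We call $V$ $k$-sparse if it has at most $k$ nonzero rows. The map $H_k$ keeps the $k$ longest rows and sets the others to zero. For $U,V$ in the set $\mathbb V_{p,d}$ of $p\times d$ orthonormal matrices, the distance is

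$$
D(U,V)=2^{-1/2}\|UU^{\mathrm T}-VV^{\mathrm T}\|_F=\|(I-VV^{\mathrm T})U\|_F .
$$

Let $X_1,\dots,X_n$ be independent copies of an $\mathbb R^p$-valued process $X$ on $[0,1]$. At time $\tau$ it has mean $\mu(\tau)$ and covariance matrix $\Sigma(\tau)$, with eigenvalues $\lambda_1(\tau)\ge\lambda_2(\tau)\ge\cdots$ and leading eigenvectors $U(\tau)=(u_1(\tau),\dots,u_d(\tau))$. We observe

$$
y_{il}=X_i(t_{il})+\epsilon_{il},\qquad l=1,\dots,m_i,
$$

where the errors are i.i.d. $N(0,\sigma^2I)$ with $\sigma>0$. The times, processes and errors are mutually independent. Under the *common design* all subjects share a fixed grid. Under the *irregular design* the times are i.i.d.

Put $N=\sum_im_i$, $m=N/n$ and $L=\log p$. The target is $U=U(t)$ at a given $t$. We write $\Pi=UU^{\mathrm T}$ and $\Gamma=\Sigma(t)+\sigma^2I$.

### 2.2 Sparsity and estimation in high dimensions

For $0\le q<2$ and $s\ge2$, the sparsity condition is

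$$
\|u_j(\tau)\|_q^q\le s^{1-q/2}\qquad\text{for all } j\le d,\ \tau\in[0,1], \tag{2}
$$

where the left side counts nonzero entries if $q=0$. Thus $s^{1-q/2}$ is the radius $R_q$ of Hu and Yao. With $\beta>0$ the order of smoothness, define

$$
(k_*,q_*)=
\begin{cases}
\Big((N/L)^{\beta/(\beta+1)},\ \dfrac{2\beta+1}{\beta+1}\Big)&\text{under the irregular design},\\[2mm]
(m^\beta,\ 1)&\text{under the common design}.
\end{cases}
$$

We first build covariance estimates $S_h$ for $h$ in a set $\mathcal H$. Assume $t\le1/2$, reversing time otherwise, and let $\ell=\lceil\beta\rceil$. Cut $(t+h/2,t+h]$ into $2\ell$ equal half-open intervals, and let $I_{h1},\dots,I_{h\ell}$ be every second one. Each subject contributes at most one measurement.

- Under the irregular design, $\mathcal H=\{2^{-i}/m:1\le i\le i_0\}$, where $i_0$ is the first $i\ge1$ with $2^{-i}/m\le k_*^{-1/\beta}$. Each subject contributes its first measurement after $t$.
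- Under the common design, $\mathcal H=\{8\ell C_0/m\}$, where $C_0/m$ bounds the grid spacings. We allot $\lfloor n/\ell\rfloor$ subjects to each $I_{ha}$, and each contributes a measurement from that interval.

In both cases $h_{\min}=\min\mathcal H$ satisfies

$$
h_{\min}^\beta\lesssim 1/k_*,\qquad Nh_{\min}\gtrsim n\wedge Lk_* . \tag{3}
$$

In each $I_{ha}$ form $n_h$ disjoint groups of $\ell+1$ contributed measurements, using only the times, with $n_h$ as large as possible. Suppose group $g$ has times $\tau_0,\dots,\tau_\ell$ and measurements $y_0,\dots,y_\ell$. Choose a unit vector $\omega$ with $\sum_i\omega_i\tau_i^j=0$ for $0\le j<\ell$, and set

$$
Z_{hag}=\sum_i\omega_iy_i,\qquad \nu_{hag}=\sum_i\omega_i^2\delta_{\tau_i}.
$$

For each $(h,g)$, choose weights such that $\sum_aw_{hag}\int f\,d\nu_{hag}=f(t)$ for all polynomials $f$ of degree less than $\ell$. The proof of Lemma 1 shows that they exist and are bounded. Put

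$$
S_h=n_h^{-1}\sum_{a,g}w_{hag}Z_{hag}Z_{hag}^{\mathrm T}.
$$

If there are too few measurements for this construction, the estimator is arbitrary.

Given a current estimate $V$, define

$$
\pi_j=\frac{\|V_j\|^{q_*}}{\|V\|_{q_*}^{q_*}},\qquad
h_j^\circ=\Big(\frac{\pi_jL}{N}\Big)^{1/(2\beta+1)},\qquad
M(V)=\sum_jS_{h_j}e_jV_j, \tag{4}
$$

where $h_j$ is the largest element of $\mathcal H$ not exceeding $h_j^\circ\vee h_{\min}$. Thus $M(V)$ estimates $\Gamma V$ with a separate bandwidth for each column of $\Gamma$. Under the irregular design with $\beta=2$, $h_j^\circ$ is proportional to the cube root of the $j$th loading.

For an integer $\bar k\ge d$, let $\Phi(W)$ be a $\bar k$-sparse element of $\mathbb V_{p,d}$ whose span contains the columns of $H_{\bar k}W$. The estimator $\hat U$ is obtained by iterating $V\leftarrow\Phi\{M(V)\}$.

### 2.3 Tuning parameters

Let $\alpha=1/\{4(K+\sigma^2)\}$, with $K$ from Assumption 2 below. Given an integer $k\ge d$, take $\bar k=k(1+\lceil\alpha^{-2}\rceil)$ and run $\lceil\alpha^{-1}\log n\rceil$ iterations.

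The initial value is $\Phi(W_0)$, where $W_0$ holds the $d$ leading eigenvectors of a maximizer $\hat P$ of $\langle S_h,P\rangle$ over $P\in\mathcal C$. There are two choices of $(h,\mathcal C)$.

- The *exhaustive start*, our default, takes $h=h_{\min}$ and $\mathcal C=\{VV^{\mathrm T}:V\in\mathbb V_{p,d}\text{ is }k\text{-sparse}\}$.
- The *semidefinite start* takes the bandwidth that (4) assigns to $\pi_j=1$, and $\mathcal C=\{0\preceq P\preceq I,\ \operatorname{tr}P=d,\ \sum_{i,j}|P_{ij}|\le dk_0\}$. Here $k_0=\lceil Cs\rceil$ for a large constant $C$.

## 3 Theoretical results

**Assumption 1.** $\lambda_d(\tau)-\lambda_{d+1}(\tau)\ge1$ for all $\tau$.

**Assumption 2.** For a constant $K\ge4$, all $\tau$ and all $a\in\mathbb R^p$, we have $E\exp\langle a,X(\tau)-\mu(\tau)\rangle\le\exp(K\|a\|^2/2)$.

**Assumption 3.** For a constant $B>0$, every entry $f$ of $\mu$ or $\Sigma$ satisfies $|f^{(\ell-1)}(\tau)-f^{(\ell-1)}(\tau')|\le B|\tau-\tau'|^{\beta-\ell+1}$.

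**Assumption 4.** Under the irregular design, the sampling density lies in $[1/C_0,C_0]$ and $\max_im_i\le C_0m$. Under the common design, the spacings of $0,t_1,\dots,t_m,1$ are at most $C_0/m$. For the lower bounds under the common design, $t$ is at distance at least $1/(4m)$ from the grid.

**Assumption 5.** $p\ge\max(n,s^2,p_0)$ for a sufficiently large constant $p_0$.

Let $\mathcal P(q,s)$ be the set of laws satisfying (2) and Assumptions 1–3. No condition is placed on the dependence within a curve. The restriction on $t$ holds on at least half of $[0,1]$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $d,q,\beta,B,K,\sigma$ and $C_0$.

**Remark 1.** Hu and Yao impose a coordinatewise tail condition, which is weaker than Assumption 2. Our lower bounds use Gaussian processes, so they hold under either condition. For Gaussian processes with bounded $s$ the two conditions agree up to constants, because (2) gives $\|u_1\|_\infty^2\ge1/s$ and hence $\lambda_1\le s\max_j\Sigma_{jj}$. Hu and Yao also bound the nonzero loadings from below. We make no such assumption, and our minimax statements concern the full class (2).

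**Theorem 1.** *Let $0\le q<2$, $s\ge2$ and $\beta>0$. Under Assumptions 4 and 5,*

$$
\mathcal R:=\inf_{\tilde U}\sup_{\mathcal P(q,s)}ED^2(U,\tilde U)\asymp\kappa^{1-q/2},
\qquad
\kappa=1\wedge\max\Big\{\frac{sL}{n},\Big(\frac{s}{k_*}\Big)^{2/(q\vee q_*)}\Big\}.
$$

*The rate is attained by $\hat U$ with a suitable $k\asymp s\kappa^{-q/2}$. The semidefinite start suffices if $s\{(L/n)^{1/2}+k_*^{-1/q_*}\}$ is below a small constant, and hence whenever $s$ is bounded.*

The upper bound follows from part (a) of the next result. Part (b) shows that (a) is sharp near every sufficiently sparse vector.

**Theorem 2.** *Under Assumptions 1–5, there is a constant $c_1\in(0,1)$ such that the following hold.*

*(a) If $d\le k\le c_1(k_*\wedge n/L)$, then*

$$
ED^2(U,\hat U)\lesssim\Delta_k^2:=\|U-H_kU\|_F^2+\frac{kL}{n}+k\,k_*^{-2/q_*}\|H_kU\|_{q_*}^2 .
$$

*(b) Let $d=1$, let $s$ be an integer with $2s\le c_1(k_*\wedge n/L)$, and put*

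$$
\psi(u)=sL/n+s\,k_*^{-2/q_*}\|u\|_{q_*}^2 .
$$

*With $k=2s$, we have $ED^2(U,\hat U)\lesssim\psi(U)$ throughout $\mathcal P(0,2s)$. Conversely, for every $s$-sparse unit vector $u_0$ and every estimator $\tilde U$, some law in $\mathcal P(0,2s)$ satisfies*

$$
D^2(U,u_0)\le\psi(u_0),\qquad ED^2(U,\tilde U)\gtrsim\psi(u_0)\gtrsim\psi(U).
$$

The index $q_*$ has a simple explanation. Perturb one row of $\Sigma$, and the matching column, by a bump of width $h_j$ and height $h_j^\beta$ in each entry $j$. This moves a coordinate of the eigenvector $u$ by about $\sum_j|u_j|h_j^\beta$. On a grid, the bumps are invisible if all $h_j\lesssim1/m$, and the largest movement is proportional to $\|u\|_1$. At random times, the row cannot be located if $N\sum_jh_j^{2\beta+1}\lesssim L$, and Hölder's inequality makes the largest movement proportional to $\|u\|_{q_*}$. The rate changes when the $l_q$ ball stops controlling the relevant norm.

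### 3.1 Rate of convergence under the irregular design

The corollaries follow by substituting $(k_*,q_*)$ in Theorem 1.

**Corollary 1.** *In Theorem 1, let $\beta=2$, let $s$ be bounded and let $L\le n$. Under the irregular design,*

$$
\mathcal R\asymp
\begin{cases}
\{L/n+(L/N)^{4/5}\}^{1-q/2},&0\le q\le5/3,\\
\{L/n+(L/N)^{4/(3q)}\}^{1-q/2},&5/3<q<2.
\end{cases}
$$

The first rate in (1) therefore extends to $q=5/3$, with no logarithmic loss at the endpoint, and no further.

For $\beta=2$, $q=0$ and growing $s$, Theorem 1 gives the rate $1\wedge\{sL/n+s^{6/5}(L/N)^{4/5}\}$. Uniformly consistent estimation is thus possible if and only if $s\ll(n/L)\wedge(N/L)^{2/3}$. The sufficient condition of Hu and Yao, under their tail assumption, is $s\ll(n/L)^{1/2}\wedge(N/L)^{2/5}$.

### 3.2 Rate of convergence under the common design

**Corollary 2.** *In Theorem 1, let $\beta=2$, let $s$ be bounded and let $L\le n$. Under the common design,*

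$$
\mathcal R\asymp
\begin{cases}
(L/n+m^{-4})^{1-q/2},&0\le q\le1,\\
(L/n+m^{-4/q})^{1-q/2},&1<q<2.
\end{cases}
$$

In the setting of the corollaries, the parametric rate is attained if and only if $m\gtrsim(n/L)^\gamma$, with $\gamma$ as follows.

| Design | $0\le q\le1$ | $1<q\le5/3$ | $5/3<q<2$ |
|---|---|---|---|
| Irregular | $1/4$ | $1/4$ | $3q/4-1$ |
| Common | $1/4$ | $q/4$ | $q/4$ |

The two transitions coincide precisely on the range treated by Hu and Yao. For every larger $q$, the common design needs polynomially more measurements per subject.

### 3.3 The cost of a single bandwidth

Let $\hat\Sigma=\sum_{i,l}w_{il}(y_{il}-\bar y)(y_{il}-\bar y)^{\mathrm T}$, with $\bar y=\sum_{i,l}w_{il}y_{il}$. Here $w_{il}$ are the local linear weights at $t$, for a bandwidth $h$ and a bounded symmetric density $\mathcal K$ on $[-1,1]$. For $d=1$, both steps of the procedure of Hu and Yao solve a problem of the form

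$$
\max\{x^{\mathrm T}\hat\Sigma x-\rho\|x\|_1:\ \|x\|=1,\ \operatorname{supp}x\subset J\}. \tag{5}
$$

**Theorem 3.** *Let $\beta=2$, $d=1$, $1<q<2$ and $t=1/2$. Consider the irregular design of Assumption 4 with uniform density, $m\le n^{q/4}$ and $p\ge n\to\infty$. Let $0<r_n=o(N^{-2(2-q)/(4+q)})$.*

*There are Gaussian laws in $\mathcal P(q,2)$ with the following property. For every deterministic sequence $h\le1/2$ with $Nh\to\infty$, with probability tending to one, every local maximizer $\hat u$ of (5) satisfies $D^2(U,\hat u)>r_n$, simultaneously for all $J$ and all $\rho\ge0$.*

For $1<q<2$ we have $4+q>\max(5,3q)$. The loss relative to Corollary 1 is therefore a power of $n$ whenever $L=n^{o(1)}$ and $m\le n^{q/4-\delta}$ for some $\delta>0$.

## 4 Concluding remarks

Entrywise smoothness of a covariance matrix controls its eigenvectors through a norm that depends on the design. This produces a critical sparsity index that the static problem lacks, and it separates the phase transitions of the two designs.

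Our estimator was built to establish the rates. It discards measurements, uses the model constants and has not been studied numerically. We leave open the adaptive choice of $k$ and $\beta$, and efficient computation when $s$ is too large for the semidefinite start.

## Appendix

### A Auxiliary lemmas

**Lemma 1.** *Let $r$ be an integer with $1\le r\le c(k_*\wedge n/L)$ for a small constant $c$. Under Assumptions 2–5, with probability at least $1-3/p$, the following holds for all $|F|\le r$, all $r$-sparse $V$ and all choices of $h_j\in\mathcal H$:*

$$
\Big\|\Big\{\sum_j(S_{h_j}-\Gamma)e_jV_j\Big\}_F\Big\|_F
\lesssim\sqrt r\,\Big\{\Big(\sum_j\frac{L\|V_j\|^2}{Nh_j}\Big)^{1/2}+\sum_jh_j^\beta\|V_j\|\Big\}. \tag{A.1}
$$

*On the same event, if also $0<\|V\|_F^2\le d$, then*

$$
\|\{M(V)-\Gamma V\}_F\|_F\lesssim\sqrt r\,\{(L/n)^{1/2}+k_*^{-1/q_*}\|V\|_{q_*}\}. \tag{A.2}
$$

*Proof.* **Sample sizes.** By (3), $Nh_{\min}/(rL)$ exceeds any prescribed constant when $c$ is small. In particular $|\mathcal H|\le n\le p$.

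Under the common design, $m$ is large, so $h\le1/2$. Each $I_{ha}$ has length $2C_0/m$ and contains a grid point. Hence $n_h\asymp n\asymp Nh$.

Under the irregular design, let $\varpi$ be the probability of $(t,t+h]$. Then $\varpi\le C_0/(2m)$ and $\varpi\le1-1/(2C_0)$. The first measurement of subject $i$ after $t$ falls in $I_{ha}$ with probability at least

$$
m_i\,\frac{h}{4\ell C_0}\,(1-\varpi)^{m_i-1}\gtrsim m_ih .
$$

Chernoff's inequality and a union bound give $n_h\gtrsim Nh$ for all $h$, except with probability $1/p$. We condition on such times. We may assume $n_h\ge3rL$.

**Weights.** In the variable $(\tau-t)/h$, the linear system for $(w_{hag})_a$ has entries in $[0,1]$. By multilinearity, its determinant is an average of Vandermonde determinants with increasing nodes at least $1/(4\ell)$ apart. The determinant is thus bounded below, and $|w_{hag}|\lesssim1$.

**Bias.** Write $Z=EZ+\tilde Z$. The vectors $\tilde Z_{hag}$ use different subjects, so they are independent. They are sub-Gaussian with variance proxy $K+\sigma^2$ and have covariance $\int\Sigma\,d\nu_{hag}+\sigma^2I$. Taylor expansion at $t$ gives $\|EZ_{hag}\|_\infty\lesssim h^\beta$. Write $S_h-\Gamma=G_h+E_h$, where

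$$
G_h=n_h^{-1}\sum_{a,g}w_{hag}\big(\tilde Z_{hag}\tilde Z_{hag}^{\mathrm T}-E\tilde Z_{hag}\tilde Z_{hag}^{\mathrm T}\big).
$$

Since the weights reproduce polynomials,

$$
\|E_h\|_\infty\lesssim h^\beta\Big(1+\max_jn_h^{-1}\sum_{a,g}|\tilde Z_{hag,j}|\Big).
$$

We have $E\exp|\tilde Z_{hag,j}|\lesssim1$. By Markov's inequality, each average exceeds a large constant with probability at most $e^{-n_h}\le p^{-3}$. Hence $\|E_h\|_\infty\lesssim h^\beta$ for all $h$, except with probability $1/p$. This gives the second term of (A.1).

**Stochastic error.** Fix sets $F,F'$ of size $r$ and bandwidths $(h_j)_{j\in F'}$. Let $G$ be the $F\times F'$ matrix with columns $n_{h_j}^{1/2}(G_{h_j}e_j)_F$. For unit vectors $x,z$, let $z_h$ be the restriction of $z$ to $\{j:h_j=h\}$. Then $x^{\mathrm T}Gz$ is a sum of independent centered variables indexed by $(h,a,g)$, with sub-exponential norms at most $C\|z_h\|n_h^{-1/2}$.

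The squares of these norms sum to $O(1)$, and the largest norm is $O\{(rL)^{-1/2}\}$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives

$$
P\{|x^{\mathrm T}Gz|>b\sqrt{rL}\}\le2e^{-c'brL},\qquad b\ge1 .
$$

Take a union bound over two $1/4$-nets, each of size at most $9^r$, and over at most $p^{3r}$ choices of $F$, $F'$ and $(h_j)$. Except with probability $1/p$, all these matrices satisfy $\|G\|\lesssim\sqrt{rL}$. Multiplying $G$ by the matrix with rows $n_{h_j}^{-1/2}V_j$ gives the first term of (A.1).

**The bandwidth rule.** Under the common design, (A.2) follows at once from (A.1). Under the irregular design, the rule (4) gives

$$
h_j^\beta\le(h_j^\circ)^\beta+\frac1{k_*},\qquad
\frac1{Nh_j}\le\frac2n+\frac2{Nh_j^\circ}.
$$

Since $\|V_j\|=\|V\|_{q_*}\pi_j^{1/q_*}$, $\sum_j\pi_j=1$ and $(L/N)^{\beta/(2\beta+1)}=k_*^{-1/q_*}$, summing over the nonzero rows yields

$$
\sum_j(h_j^\circ)^\beta\|V_j\|=\Big(\sum_j\frac{L\|V_j\|^2}{Nh_j^\circ}\Big)^{1/2}=k_*^{-1/q_*}\|V\|_{q_*}.
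$$

Finally, $\|V\|_1/k_*\le r^{1-1/q_*}\|V\|_{q_*}/k_*\le k_*^{-1/q_*}\|V\|_{q_*}$. This proves (A.2). ∎

**Lemma 2.** *If $W=UA+R$ with $A$ invertible, and $T=\|U-H_kU\|_F$, then*

$$
D\{U,\Phi(W)\}\le\|A^{-1}\|\Big\{(1+\alpha)\max_{|F|\le2\bar k}\|R_F\|_F+3\|A\|T\Big\}.
$$

*Proof.* Let $F_0$ be the rows that $H_k$ keeps in $U$, and $F_1$ the rows that $H_{\bar k}$ keeps in $W$. Put $F=F_0\cup F_1$ and $W^*=(H_kU)A$. No row of $W$ outside $F_1$ is longer than a row inside $F_1$, so

$$
\|W_{F_0\setminus F_1}\|_F^2\le\frac{k}{\bar k-k}\|W_{F_1\setminus F_0}\|_F^2\le\alpha^2\|W_F-W^*\|_F^2 .
$$

Therefore $\|H_{\bar k}W-W^*\|_F\le(1+\alpha)(\|R_F\|_F+\|A\|T)$. Also $\|W^*-UA\|_F\le\|A\|T$. The claim follows from $D\{U,\Phi(W)\}\le\|U-(H_{\bar k}W)A^{-1}\|_F$. ∎

**Lemma 3.** *Let $u_0,v$ be orthogonal unit vectors. Let $b\perp v$ satisfy $\|b\|\le1/4$ and $\zeta=\langle b,u_0\rangle\ge0$. The matrix $2u_0u_0^{\mathrm T}+bv^{\mathrm T}+vb^{\mathrm T}$ has its largest eigenvalue in $[2,9/4]$ and all others in $[-1/4,1/4]$. It has a leading eigenvector*

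$$
x=u_0+yb+zv,\qquad \zeta/3\le z\le\zeta,\quad 0\le y\le z/2,\quad 1\le\|x\|\le2 .
$$

*Proof.* The perturbation of $2u_0u_0^{\mathrm T}$ has norm $\|b\|$, and its quadratic form vanishes at $u_0$. This gives the eigenvalue bounds.

Let $\lambda$ be the largest eigenvalue. Its eigenvector $x$ is not orthogonal to $u_0$, so we may scale it to have $\langle x,u_0\rangle=\lambda/2$. The eigenvalue equation then gives $x=u_0+yb+zv$ with $y=z/\lambda$ and $\lambda z=\zeta+y\|b\|^2$. Hence $z=\zeta/(\lambda-\|b\|^2/\lambda)$, and the bounds follow. ∎

We now construct the laws for the lower bounds. Let $1\le k\le p^{1/2+q/4}$, and let $u_0$ be a $(k+1)$-sparse unit vector. Let $b(\tau)$ be supported in $\operatorname{supp}u_0$, with

$$
\|b(\tau)\|\le1/4,\qquad \zeta(\tau):=\langle b(\tau),u_0\rangle\ge0,
$$

and suppose each $b_j/\sqrt k$ satisfies the inequality in Assumption 3. Let $\Pi'$ be the projection on $d-1$ further coordinates. For a vector $v$ equal to $k^{-1/2}$ on $k$ of the remaining coordinates and zero elsewhere, put

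$$
\Sigma_v(\tau)=I+2\Pi'+2u_0u_0^{\mathrm T}+b(\tau)v^{\mathrm T}+vb(\tau)^{\mathrm T},
\qquad X(\tau)=\Sigma_v(\tau)^{1/2}\xi, \tag{A.3}
$$

where $\xi\sim N(0,I)$. By Lemma 3, these laws satisfy Assumptions 1–3. Their leading eigenvectors are $d-1$ coordinate vectors and the normalized vector of Lemma 3.

**Lemma 4.** *There is a constant $c_2>0$ with the following property. Suppose that either (i) $b$ is constant in time and $n\|b\|^2\le c_2kL$, or (ii) $\sum_{i,l}E\|b(t_{il})\|^2\le c_2kL$. Then every estimator satisfies $\max_vE_vD^2(U,\tilde U)\gtrsim\zeta(t)^2$.*

*Proof.* There are $p'\ge p/2$ remaining coordinates. A uniformly chosen $k$-subset meets a fixed one in more than $k/2$ points with probability at most $2^k(k/p')^{k/2}$. Greedy selection therefore gives a family $\mathcal V$ with

$$
\|v-v'\|\ge1\quad(v\ne v'),\qquad
\log|\mathcal V|\ge\frac k2\log\frac{p}{8k}\ge\frac{2-q}{16}\,kL .
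$$

In Lemma 3, the values $y$, $z$ and $\|x\|$ do not depend on $v$. The normalized eigenvectors for $v\neq v'$ have inner product $1-z^2\|v-v'\|^2/(2\|x\|^2)$, which lies in $[0,1-z^2/8]$. The targets are thus separated by $D^2\ge\zeta(t)^2/72$.

Let $P_v$ be the law of the data, and let $P_0$ and $\Sigma_0$ correspond to $b=0$. Note that $\|\Sigma_v-\Sigma_0\|_F^2=2\|b\|^2$. In case (i), data processing and the Gaussian formula for the Kullback–Leibler divergence give

$$
\mathrm{KL}(P_v,P_0)\le n\,\mathrm{KL}\{N(0,\Sigma_v),N(0,\Sigma_0)\}\le n\|b\|^2 .
$$

In case (ii), revealing the vectors $\xi_i$ can only increase the divergence, so

$$
\mathrm{KL}(P_v,P_0)\le\frac1{2\sigma^2}\sum_{i,l}E\|\Sigma_v(t_{il})^{1/2}-\Sigma_0^{1/2}\|_F^2
\le\frac1{\sigma^2}\sum_{i,l}E\|b(t_{il})\|^2 .
$$

For the last step, put $Y=\Sigma_v^{1/2}-\Sigma_0^{1/2}$. Taking the inner product of $\Sigma_v-\Sigma_0=\Sigma_v^{1/2}Y+Y\Sigma_0^{1/2}$ with $Y$ gives $\|Y\|_F\le\|\Sigma_v-\Sigma_0\|_F$.

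By Fano's inequality, every guess of $v$ has average error probability at least $1-\{\max_v\mathrm{KL}(P_v,P_0)+\log2\}/\log|\mathcal V|$. This is at least $1/2$ for small $c_2$ and large $p_0$. Apply it to the guess whose target is nearest to $\tilde U$. ∎

Fix a smooth function $\phi:\mathbb R\to[0,1]$ supported in $(-1/4,1/4)$, with $\phi(0)=1$.

**Lemma 5.** *Let $a\ne0$ be $k$-sparse, let $k'\ge k\vee k_*$, and let $\eta>0$ be a small enough constant. For $j\in\operatorname{supp}a$, put*

$$
\pi_j=\frac{|a_j|^{q_*}}{\|a\|_{q_*}^{q_*}},\qquad
h_j^\beta=(k')^{-1/q_*}\pi_j^{1-1/q_*},\qquad
b_j(\tau)=\eta\sqrt k\,\operatorname{sign}(a_j)\,h_j^\beta\,\phi\Big(\frac{\tau-t}{h_j}\Big),
$$

*and put $b_j=0$ otherwise. Then $\|b(\tau)\|\le\eta$, each $b_j/\sqrt k$ satisfies the inequality in Assumption 3, condition (ii) of Lemma 4 holds, and*

$$
0\le\langle b(\tau),a\rangle\le\langle b(t),a\rangle=\eta\sqrt k\,(k')^{-1/q_*}\|a\|_{q_*}.
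$$

*Proof.* The Hölder constant of $h^\beta\phi(\cdot/h)$ does not depend on $h$, which gives the smoothness. The last display follows from $\sum_j\pi_j=1$. By concavity,

$$
\|b(\tau)\|^2\le\eta^2k\,(k')^{-2/q_*}\sum_{j\in\operatorname{supp}a}\pi_j^{2-2/q_*}\le\eta^2(k/k')^{2/q_*}\le\eta^2 .
$$

Under the common design $h_j\le1/m$, so $b$ vanishes on the grid. Under the irregular design $h_j^{2\beta+1}=(k')^{-(\beta+1)/\beta}\pi_j\le\pi_jL/N$, so

$$
\sum_{i,l}E\|b(t_{il})\|^2\le C_0N\eta^2k\sum_jh_j^{2\beta+1}\le C_0\eta^2kL .\qquad∎
$$

### B Proofs of main results

**Proof of Theorem 2(a).** Let $T=\|U-H_kU\|_F$. The loss is bounded, so we may assume $T\le c_1$. Since $\|H_kU\|_{q_*}\le\sqrt d\,k^{1/q_*-1/2}$, we then have $\Delta_k\lesssim\sqrt{c_1}$. Work on the event of Lemma 1 with $r=2\bar k$. The eigenvalues $\gamma_j$ of $\Gamma$ satisfy

$$
1\le\gamma_d\le\gamma_1\le K+\sigma^2,\qquad \gamma_{d+1}/\gamma_d\le1-4\alpha .
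$$

*The start.* Let $\Pi_0\in\mathcal C$ be a projection whose range contains the columns of $H_kU$. Then $\langle\Gamma,\Pi-\Pi_0\rangle\le\gamma_1\|(I-\Pi_0)U\|_F^2\le\gamma_1T^2$. For $0\preceq P\preceq I$ with trace $d$, the curvature inequality of Vu et al. (2013) reads

$$
\langle\Gamma,\Pi-P\rangle\ge(\gamma_d-\gamma_{d+1})(d-\langle\Pi,P\rangle)\ge\tfrac12\|\Pi-P\|_F^2 .
$$

Comparing $\hat P$ with $\Pi_0$ gives

$$
\tfrac12\|\hat P-\Pi\|_F^2\le\gamma_1T^2+2\sup_{P\in\mathcal C}|\langle S_h-\Gamma,P\rangle| . \tag{B.1}
$$

By (A.1) and (3), the supremum is at most a constant times $\{kL/(Nh_{\min})\}^{1/2}+kh_{\min}^\beta\lesssim\sqrt{c_1}$.

The matrix $W_0W_0^{\mathrm T}$ is a nearest rank-$d$ projection to $\hat P$, so $D(U,W_0)\le\sqrt2\|\hat P-\Pi\|_F$. Apply Lemma 2 with $A=U^{\mathrm T}W_0$ and $R=(I-\Pi)W_0$. It gives $D\{U,\Phi(W_0)\}\le\alpha$ when $c_1$ is small.

*The iteration.* Let $V\in\mathbb V_{p,d}$ be $\bar k$-sparse with $e=D(U,V)\le\alpha$. Write $M(V)=UA+R$, where

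$$
A=U^{\mathrm T}\Gamma V,\qquad R=\Gamma(I-\Pi)V+M(V)-\Gamma V .
$$

Then $\|A\|\le\gamma_1$ and $\|A^{-1}\|\le\gamma_d^{-1}(1-e^2)^{-1/2}\le(1+\alpha)/\gamma_d$. Also $\|\Gamma(I-\Pi)V\|_F\le\gamma_{d+1}e$. Restricting $V=UU^{\mathrm T}V+(I-\Pi)V$ to the nonzero rows of $V$ gives

$$
\|V\|_{q_*}\le\|H_{\bar k}U\|_{q_*}+\bar k^{1/q_*-1/2}e\lesssim\|H_kU\|_{q_*}+k^{1/q_*-1/2}e . \tag{B.2}
$$

Combine Lemma 2, (A.2) and (B.2). Since $(1+\alpha)^2(1-4\alpha)\le1-2\alpha$, the next error $e^+$ satisfies

$$
e^+\le\{1-2\alpha+C(k/k_*)^{1/q_*}\}e+C\Delta_k\le(1-\alpha)e+C\Delta_k
$$

when $c_1$ is small. We may also assume $C\Delta_k\le\alpha^2$, so $e^+\le\alpha$ and the argument repeats. The final error is at most $1/n+C\Delta_k/\alpha\lesssim\Delta_k$. The exceptional event adds at most $3d/p\lesssim kL/n$ to the risk. ∎

**Proof of Theorem 2(b).** The upper bound is part (a). For the lower bound, use (A.3) with $k=s$. These laws belong to $\mathcal P(0,2s)$.

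The constant choice $b=\eta(sL/n)^{1/2}u_0$ satisfies condition (i) of Lemma 4 for small $\eta$. The choice in Lemma 5 with $a=u_0$ and $k'=k_*$ satisfies condition (ii). The two values of $\zeta(t)^2$ sum to $\eta^2\psi(u_0)$, so Lemma 4 gives the risk bound.

By Lemma 3, $D(U,u_0)\le2\zeta(t)\le\psi(u_0)^{1/2}$. As in (B.2), $\|U\|_{q_*}\le\|u_0\|_{q_*}+(2s)^{1/q_*-1/2}D(U,u_0)$. Since $s\le k_*$, this gives $\psi(U)\lesssim\psi(u_0)$. ∎

**Proof of Theorem 1.** *Upper bound.* We may assume that $\kappa$ is below a small constant. Then $k_*\wedge n/L\ge s\kappa^{-(q\vee1)/2}$, so

$$
k=\lceil ds+c_1s\kappa^{-q/2}/2\rceil\asymp s\kappa^{-q/2}
$$

is admissible in Theorem 2(a). Clearly $kL/n\lesssim\kappa^{1-q/2}$.

By (2), $\sum_j\|U_j\|^q\le ds^{1-q/2}$. If $q=0$, then $H_kU=U$. If $q>0$, every discarded row has $\|U_j\|^q\le ds^{1-q/2}/k$, so

$$
\|U-H_kU\|_F^2\lesssim(s/k)^{2/q-1}. \tag{B.3}
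$$

For our $k$, the right side has order $\kappa^{1-q/2}$.

It remains to bound the last term of $\Delta_k^2$. If $q\le q_*$, Hölder's inequality between the exponents $q$ and $2$ gives $\|U\|_{q_*}^2\lesssim s^{2/q_*-1}$. The term is then at most a constant times

$$
(k/s)(s/k_*)^{2/q_*}\lesssim\kappa^{1-q/2}.
$$

If $q>q_*$, then $\|H_kU\|_{q_*}^2\lesssim k^{2/q_*-2/q}s^{2/q-1}$. The term is then at most a constant times

$$
(k/k_*)^{2/q_*}(s/k)^{2/q-1}\lesssim\kappa^{1-q/2}.
$$

For the semidefinite start, (B.3) with $k_0$ in place of $k$ makes $T_0=\|U-H_{k_0}U\|_F$ as small as we wish, and $T_0=0$ if $q=0$. The set $\mathcal C$ contains $VV^{\mathrm T}$ for every $k_0$-sparse $V\in\mathbb V_{p,d}$, so (B.1) holds with $T_0$ in place of $T$. By (A.2) with $r=1$ and $V=e_j$, outside a further event of probability $3/p$, the supremum in (B.1) is at most

$$
dk_0\|S_h-\Gamma\|_\infty\lesssim s\{(L/n)^{1/2}+k_*^{-1/q_*}\}.
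$$

If this is small, the rest of the proof is unchanged. If it is not small and $s$ is bounded, then $\kappa$ is bounded below and every estimator attains the rate.

*Lower bound.* Put

$$
k=\lfloor s\kappa^{-q/2}/2\rfloor,\qquad \varepsilon=\kappa^{1/2-q/4},\qquad k'=s\kappa^{-(q\vee q_*)/2}\ge k .
$$

Since $\kappa\ge s/p$ and $s\le\sqrt p$, we have $1\le k\le p^{1/2+q/4}$. Moreover,

$$
\varepsilon^2/4\le k\kappa/s\le\varepsilon^2,\qquad \varepsilon^qk^{1-q/2}\le(s/2)^{1-q/2}. \tag{B.4}
$$

By Lemma 4, it suffices to choose $u_0$ and $b$ in (A.3) so that $\zeta(t)\gtrsim\varepsilon$, condition (2) holds, and (i) or (ii) holds. Call a unit vector flat if its nonzero entries are equal and positive. Let $\eta$ be a small constant. At least one of three cases occurs.

*Case 1: $\kappa\le sL/n$.* Let $u_0$ be flat on $\lfloor s/2\rfloor$ coordinates, and let $b=\eta\varepsilon u_0$. Then $\zeta=\eta\varepsilon$, and (B.4) gives $n\|b\|^2\le4\eta^2kL$.

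*Case 2: $q\le q_*$ and $\kappa\le(s/k_*)^{2/q_*}$.* Here $k'\ge k_*$. Take the same $u_0$, and take $b$ from Lemma 5 with $a=u_0$. Then

$$
\zeta(t)=\eta(k\kappa/s)^{1/2}(\lfloor s/2\rfloor/s)^{1/q_*-1/2}\in[\eta\varepsilon/4,\ \eta\varepsilon].
$$

In both cases $b(\tau)$ is parallel to $u_0$. By Lemma 3, the unit eigenvector at any time is a combination of $u_0$ and $v$ with coefficients at most $1$ and $\eta\varepsilon$. By (B.4), the left side of (2) is at most $2(s/2)^{1-q/2}=s$ if $q=0$. If $q>0$, it is at most $(1+\eta^q)(s/2)^{1-q/2}\le s^{1-q/2}$ for small $\eta$.

*Case 3: $q>q_*$ and $\kappa\le(s/k_*)^{2/q}$.* Here $k_*\le k'\le4k$. Let $w$ be flat on $k$ coordinates other than the first, and put

$$
a=\eta\varepsilon w,\qquad u_0=(1-\eta^2\varepsilon^2)^{1/2}e_1+a .
$$

Take $b$ from Lemma 5 with this $a$, so that the perturbation acts only through the small loadings. Then

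$$
\zeta(t)=\eta^2\varepsilon(k/k')^{1/q_*}\in[\eta^2\varepsilon/4,\ \eta^2\varepsilon].
$$

At any time, the unit eigenvector is a combination of $e_1$, $w$ and $v$ with coefficients at most $1$, $2\eta\varepsilon$ and $\eta\varepsilon$. The left side of (2) is at most $\{1+(2\eta)^q+\eta^q\}(s/2)^{1-q/2}$, which is at most $s^{1-q/2}$ for small $\eta$. ∎

**Proof of Theorem 3.** *The laws.* Let $k$ be the smallest multiple of $4$ above $N^{2q/(4+q)}$, and let $\varepsilon=ck^{1/2-1/q}$ with $c$ small. Then

$$
\varepsilon^2\asymp N^{-2(2-q)/(4+q)},\qquad k/\varepsilon^2\asymp k^{2/q}\asymp Nk^{-1/2}\lesssim n . \tag{B.5}
$$

In particular $k<p$ for large $n$. Put

$$
\eta=\sqrt{2r_n}/\varepsilon,\qquad \theta=\eta^{1/2}+k^{-1/4},\qquad h_0=\theta^{1/4}k^{-1/2}.
$$

Then $\theta\to0$, $\eta/\theta\to0$ and $\theta\sqrt k\to\infty$.

Let $A=\{2,\dots,k+1\}$, and let $w$ be flat on $A$. Let $v$ equal $k^{-1/2}$ on half of $A$, $-k^{-1/2}$ on the other half, and zero elsewhere. Let $P_3$ be the projection on $\operatorname{span}(e_1,w,v)$. Define

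$$
u=(1-\varepsilon^2)^{1/2}e_1+\varepsilon w,\qquad b(\tau)=\theta\{1-\phi((\tau-t)/h_0)\}w,
$$

$$
\Sigma(\tau)=P_3+2uu^{\mathrm T}+b(\tau)v^{\mathrm T}+vb(\tau)^{\mathrm T},\qquad X(\tau)=\Sigma(\tau)^{1/2}\xi,
$$

with $\xi\sim N(0,I)$. For large $n$, Lemma 3 shows that $\Sigma(\tau)$ is a covariance matrix satisfying Assumptions 1 and 2, with $U(t)=u$. The second derivatives of its entries are $O\{\theta/(kh_0^2)\}=o(1)$.

The leading eigenvector is supported on $\{1\}\cup A$, and its entries on $A$ are at most $2\varepsilon/\sqrt k$ in absolute value. The left side of (2) is thus at most $1+(2c)^q\le2^{1-q/2}$. So the law belongs to $\mathcal P(q,2)$.

*The smoother.* Since $Nh\to\infty$ and $\mathcal K$ is symmetric, Chebyshev's inequality applied to the first three empirical kernel moments gives

$$
w_{il}=(Nh)^{-1}\mathcal K\{(t_{il}-t)/h\}\{1+o_p(1)\}
$$

uniformly in $(i,l)$. With probability tending to one, the weights are nonnegative and $\hat\Sigma\succeq0$. We work on this event.

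The weights sum to one, and the window contains $O_p(Nh)$ measurements. Binomial second moments give $\Omega:=\sum_i(\sum_lw_{il})^2=O_p\{1/n+1/(Nh)\}$. Subjects are independent, so for deterministic unit vectors $x,z$,

$$
x^{\mathrm T}\hat\Sigma z=\sum_{i,l}w_{il}\,x^{\mathrm T}\{\Sigma(t_{il})+\sigma^2I\}z+O_p(\Omega^{1/2}). \tag{B.6}
$$

In particular, $\hat\Sigma_{11}\to3+\sigma^2$ in probability.

*Consequences of an accurate solution.* Suppose that some local maximizer, for some $J$ and $\rho$, has $D^2(u,\hat u)\le r_n$. After a change of sign, $\|\hat u-u\|\le\eta\varepsilon$ and $\|\hat u-e_1\|\le3\varepsilon$. Let $\hat J$ be its support, and let $G=\{j\in A:\hat u_j>0\}$. Then $1\in\hat J$ and $|A\setminus G|\le\eta^2k$.

Near $\hat u$, the objective is smooth on the unit sphere of $\mathbb R^{\hat J}$. The first- and second-order conditions give a multiplier $\lambda$ with

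$$
(\hat\Sigma\hat u)_{\hat J}=\lambda\hat u+\tfrac\rho2\operatorname{sign}(\hat u),\qquad
x^{\mathrm T}\hat\Sigma x\le\lambda\|x\|^2\quad\text{for }x\in\mathbb R^{\hat J},\ x\perp\hat u .
$$

Let $Q=\hat u^{\mathrm T}\hat\Sigma\hat u=\lambda+\rho\|\hat u\|_1/2$. Since $\hat\Sigma\succeq0$, we get $0\le\lambda\le Q$ and $\|\hat\Sigma_{\hat J\hat J}\|\le2Q$. Hence $\sqrt Q\le\hat\Sigma_{11}^{1/2}+3\varepsilon\sqrt{2Q}$, so $Q\le2\hat\Sigma_{11}$ for large $n$.

Call $g$ a contrast if it is supported on $G$, has $\|g\|\le1$, and has entries summing to zero. A contrast is orthogonal to both $u$ and $\operatorname{sign}(\hat u)$. Therefore $|g^{\mathrm T}\hat\Sigma\hat u|=\lambda|g^{\mathrm T}(\hat u-u)|\le Q\eta\varepsilon$.

The vectors $e_1-\hat u$ and $u_{\hat J}-\hat u$ are supported on $\hat J$. The vector $u-u_{\hat J}$ is supported on $A$ and has length at most $\eta\varepsilon$. It follows that every contrast satisfies

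$$
|g^{\mathrm T}\hat\Sigma e_1|\le14\,\hat\Sigma_{11}\,\varepsilon,\qquad
|g^{\mathrm T}\hat\Sigma u|\le(6\hat\Sigma_{11}+\|\hat\Sigma_{AA}\|)\,\eta\varepsilon . \tag{B.7}
$$

We show that, with probability tending to one, every $G\subset A$ with $|A\setminus G|\le\eta^2k$ carries a contrast violating (B.7). Passing to subsequences leaves two cases.

*Small bandwidth: $h\sqrt k\to0$.* We have $\hat\Sigma e_1=\sum_{i,l}a_{il}y_{il}$ with $a_{il}=w_{il}e_1^{\mathrm T}(y_{il}-\bar y)$. The Cauchy–Schwarz inequality over the window gives $\hat\Sigma_{11}^2\le\|a\|^2O_p(Nh)$. By (B.5), $\sqrt k\|a\|/\varepsilon\to\infty$ in probability.

Split $A$ into $k/2$ pairs $(j,j')$ with $v_j=v_{j'}$. The process has equal coordinates within each pair, and $a$ is independent of the errors on $A$. Given $a$, the differences $(\hat\Sigma e_1)_j-(\hat\Sigma e_1)_{j'}$ are therefore i.i.d. $N(0,2\sigma^2\|a\|^2)$. With probability tending to one, at least $k/8$ of them exceed $\sigma\|a\|$ in absolute value.

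At least $k/8-\eta^2k$ of these pairs lie in $G$. Let $g$ be the sum of $\pm(e_j-e_{j'})/\sqrt k$ over those pairs, with signs matching the differences. Then $g$ is a contrast and $g^{\mathrm T}\hat\Sigma e_1\ge\sigma\sqrt k\|a\|/16$. This violates the first inequality in (B.7).

*Large bandwidth: $\liminf h\sqrt k>0$.* By (B.5), $k/(Nh)=O(\varepsilon^2)$ and $\Omega=O_p(\varepsilon^2/k)$. The times within $h_0$ of $t$ carry total weight $O_p(h_0/h)=o_p(1)$. Hence (B.6) gives

$$
v^{\mathrm T}\hat\Sigma u=\theta\varepsilon\{1+o_p(1)\}.
$$

An $M\times k$ standard Gaussian matrix has norm $O_p(\sqrt M+\sqrt k)$. Applying this to the errors in the window gives

$$
\|\hat\Sigma_{AA}\|\le2\sum_{i,l}w_{il}\|X_i(t_{il})\|^2+O_p\{1+k/(Nh)\}=O_p(1).
$$

Let $P$ be the projection on the orthogonal complement of $\operatorname{span}(w,v)$ in $\mathbb R^A$. Then $P\hat\Sigma u=\sum_{i,l}a_{il}P\epsilon_{il}$, where now $a_{il}=w_{il}u^{\mathrm T}(y_{il}-\bar y)$. The coefficients are independent of the vectors $P\epsilon_{il}$, and

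$$
\|a\|^2\le(\max w_{il})\,u^{\mathrm T}\hat\Sigma u=O_p\{1/(Nh)\}.
$$

Thus $\|P\hat\Sigma u\|=O_p(\varepsilon)$.

Choose $G'\subset G$ with equally many coordinates from the two halves of $A$ and $|A\setminus G'|\le2\eta^2k$. Then $g=v_{G'}$ is a contrast, with $\|g-v\|\le\sqrt2\,\eta$ and $g^{\mathrm T}v\ge1-2\eta^2$. Uniformly in $G$,

$$
g^{\mathrm T}\hat\Sigma u=(g^{\mathrm T}v)\,v^{\mathrm T}\hat\Sigma u+(g-v)^{\mathrm T}P\hat\Sigma u=\theta\varepsilon\{1+o_p(1)\}+O_p(\eta\varepsilon).
$$

Since $\eta/\theta\to0$, this violates the second inequality in (B.7). ∎
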